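# Non-reciprocal networks of Hebbian networks: exact recall and disentanglement from any initial state, with up to $c\sqrt N$ random patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agliari, Alessandrelli, Barra, Centonze and Ricci-Tersenghi asked whether coupled Hopfield networks sharing one Hebbian matrix can do what a single network cannot. We prove that they can. We construct assemblies of polynomially many layers of $N$ neurons, with non-reciprocal, pattern-independent coefficients between layers.

For $K\le c\sqrt N$ random patterns, such an assembly splits any majority mixture of a prescribed odd size $n\le K$ into its exact components. It does so from every initial configuration, in polynomial time and with high probability. A second version returns, up to sign, a stored pattern closest to its input, or some stored pattern when there is no input. This version also works for correlated datasets, under a quantitative Schur independence condition.

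In contrast, fix the temperature and the number of layers, and switch off the field. For almost every positive definite coupling and $CN^{1/3}\log^{2/3}N\le K\le N/\log^3N$ random patterns, some initial configuration stays away from all patterns for $e^{cK}$ sweeps, with high probability. Except at their critical temperatures, this also holds for the single Hopfield network and for the three-layer model of Agliari et al.

## 1 Introduction

Anderson's *more is different* [1] holds that a composite system can have abilities that none of its parts has. Agliari et al. [2] tested this idea with entire Hopfield networks [3] as the parts. They coupled $L$ copies of one network repulsively and presented each with the majority mixture of $L$ stored patterns, a classical spurious state [4, 5]. Using replica-symmetric theory and simulations for $L=3,5$, they found that the copies can split the mixture among themselves.

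They also noted that many other stable states compete with the desired one, that the working region narrows as $L$ grows, and that structured data make the task harder. Later work has explored pattern reconstruction, modified kernels and higher-order interactions, numerically or by statistical mechanics [6, 7, 8].

We show that these three difficulties can be overcome with pairwise Hebbian interactions and the same stochastic update. We allow polynomially many layers and drop the symmetry of the coefficients between layers.

- **Recall (Theorem 1).** From any initial state, an assembly outputs exactly a stored pattern, up to sign, of maximal overlap with its input. The dataset only needs to be in general position, in a quantitative sense. This holds for $K\le c\sqrt N$ random patterns, even biased ones.
- **Disentanglement (Theorem 2).** For $K\le c\sqrt N$ unbiased random patterns, an assembly disentangles every mixture of a prescribed odd size, up to $K$, from any initial state.
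- **Comparison (Theorem 3).** Generic positive definite assemblies with a fixed number of layers and no field have traps of lifetime $e^{cK}$ when $CN^{1/3}\log^{2/3}N\le K\le N/\log^3N$.

Consider the task of reaching a memory from any state without a cue. These results show that an assembly solves it at loads exceeding those of a single network, at any fixed non-critical temperature, by a factor $N^{1/6}$ up to logarithms.

The construction draws on several known ideas. Schur independent sign vectors span a simplicial face of the set of correlation matrices [9, 10]. Kueng and Tropp [11], the closest earlier work, used this to extract order $\sqrt N$ patterns from a Hebbian matrix by semidefinite programming and deflation. Our auxiliary variables form a factorization of Burer–Monteiro type [12, 13]. Noise lets the dynamics leave saddle points, as in [14], and the non-monotone effective response recalls [15]. We obtain the whole computation as the autonomous relaxation of binary Hebbian neurons, and show that repulsion then leaves only disentangled states stable.

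The traps of Theorem 3 are analogous to the free-energy wells of tensor PCA [16]. Their proof uses an interpolation between Rademacher and Gaussian disorder, as in [17].

Sec. 2 defines the model. Sec. 3 constructs the assemblies and introduces the functionals that describe stationary states. Sec. 4 states the results and derives Theorems 1 and 2 from two propositions. Sec. 5 discusses limitations. The remaining proofs are in Appendices A–D.

## 2 Definitions

The patterns $\xi^1,\dots,\xi^K$ are the columns of $\xi\in\{\pm1\}^{N\times K}$, whose rows are $\xi_i\in\mathbb R^K$. Put
$$J=\xi\xi^\top/N,\qquad \hat C=\xi^\top\xi/N,\qquad m(\sigma)=\xi^\top\sigma/N,\qquad \gamma=K/N .$$
Thus $J$ is the Hebbian matrix and $m(\sigma)$ is the vector of Mattis magnetizations. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Throughout, $N$ is large, and "w.h.p." means with probability tending to one over the patterns.

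An **assembly** consists of layers $\sigma^1,\dots,\sigma^L\in\{\pm1\}^N$, a matrix $g\in\mathbb R^{L\times L}$, field strengths $H_a$ and an inverse temperature $\beta$. Its input is $h\in\{\pm1\}^N$, or $h=0$. At each step a uniformly chosen neuron $\sigma_i^a$ is redrawn with mean $\tanh(\beta\tilde h_i^a)$, where
$$\tilde h_i^a=\sum_{(b,j)\ne(a,i)}g_{ab}J_{ij}\sigma_j^b+H_ah_i. \tag{2.1}$$
A sweep is $NL$ steps. This is the sequential dynamics of [2], with self-interactions removed and with field strengths that may depend on the layer. The model studied there has $g_{aa}=1$ and $g_{ab}=-\lambda$ for $a\ne b$, where $0\le\lambda<1/(L-1)$.

The dataset has **Schur gap** at least $\varrho\in(0,1]$ if
$$\frac1N\sum_i(t+\xi_i^\top O\xi_i)^2\ge\varrho\,(t^2+\|O\|^2) \tag{2.2}$$
for all real $t$ and all symmetric $O$ with zero diagonal. A positive gap means that the all-ones vector and the entrywise products of pairs of patterns are linearly independent. This is Schur independence [9]. Applying (2.2) to $\xi_i^1(\xi_i\cdot v)$ gives
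$$\hat C\succeq\tfrac\varrho2I,\qquad\text{hence}\qquad|\hat C_{\mu\nu}|\le1-\tfrac\varrho2\quad(\mu\ne\nu). \tag{2.3}$$

For $\mathcal S\subseteq\{1,\dots,K\}$ of odd size $n$, the mixture is $h^{\mathcal S}=\operatorname{sign}\sum_{\mu\in\mathcal S}\xi^\mu$. For Rademacher patterns, its mean overlap with each component is
$$\bar m_n=2^{1-n}\binom{n-1}{(n-1)/2}\ge\frac1{2\sqrt n}.$$

## 3 Stationary state description

### 3.1 Non-reciprocal assemblies

We first choose a landscape and then find couplings that descend it. There are $n$ **modules**, each with an order parameter $W^\ell\in\mathbb R^{K\times(K+2)}$. Its column $w^\ell=W^\ell e_0$ is the **leader**, and the other $K+1$ columns are auxiliary. Write $W=(W^1,\dots,W^n)\in\mathbb R^{K\times d}$ with $d=n(K+2)$. For a large parameter $\kappa$, define
$$F(W)=\frac\kappa4\sum_\ell P(W^\ell W^{\ell\top})+\mathcal H_0(w),\qquad P(X)=\frac1N\sum_i(\xi_i^\top X\xi_i-1)^2, \tag{3.1}$$
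$$\mathcal H_0(w)=-\frac12\sum_\ell w^\ell\cdot\hat Cw^\ell+\sum_{\ell\ne\ell'}w^\ell\cdot\hat Cw^{\ell'}-H\,m(h)\cdot\sum_\ell w^\ell .$$
The second sum in $\mathcal H_0$ runs over ordered pairs.

The function $\mathcal H_0$ has the three ingredients of [2]: imitation, repulsion and an external field. The role of $P$ is to change the space in which they act. By (2.2), $P(X)=0$ exactly when $X$ is diagonal with unit trace. Such an $X$ with $X\succeq ww^\top$ exists exactly when $\|w\|_1\le1$. Each leader therefore moves in the convex hull of the signed patterns, where a mixture is not an extreme point.

To realize $F$, write $F(W)=N^{-1}\sum_iV(u_i,h_i)$ with $u_i=W^\top\xi_i$ and
$$V(u,h)=\frac\kappa4\sum_j(c_j\cdot u)^4-\frac12u\cdot Au-Hh\,e\cdot u+\text{const}.$$
Here $A$ is symmetric and $e$ is the indicator vector of the leader coordinates. The $c_j$ come from applying, in each module, the identity
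$$|u|^4=\tfrac13\mathbb E(s\cdot u)^4+\tfrac23\sum_ku_k^4,$$
where $s$ is a uniform sign vector. By Carathéodory's theorem, polynomially many $c_j$ suffice. They have norm at most one and include all the vectors $(2/3)^{1/4}e_k$. None of these objects depends on the patterns.

Fix a small $\varepsilon>0$ and set $\beta=1$, $\Gamma=\kappa^2$, $B=\lceil\varepsilon^{-7}\rceil$. Each layer $a$ carries two vectors $x_a,y_a\in\mathbb R^d$, as follows.

| Layers | Copies | $x_a$ | $y_a$ | $H_a$ |
|---|---|---|---|---|
| for each $j$ | $B$ | $\varepsilon c_j$ | $-\kappa c_j/\varepsilon^3$ | 0 |
| for each $j$ | $B$ | $2\varepsilon c_j$ | $\kappa c_j/(2\varepsilon^3)$ | 0 |
| for each coordinate $k$ | $B$ | $\varepsilon e_k$ | $Ae_k/\varepsilon$ | 0 |
| input | $B$ | $0$ | $He/\tanh 1$ | 1 |
| output $\ell\le n$ | 1 | $N\times$ the unit vector of leader $\ell$ | $0$ | 0 |

The couplings and the order parameter are
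$$g_{ab}=\frac\Gamma B\,x_a\cdot y_b,\qquad W=\frac\Gamma B\sum_bm(\sigma^b)\,y_b^\top. \tag{3.2}$$
Apart from the omitted self-interaction, (2.1) then equals $x_a\cdot u_i+H_ah_i$.

### 3.2 Positive definite assemblies

If $g$ is symmetric and positive definite and $h=0$, the dynamics is reversible for
$$\pi(\sigma)\propto\exp\Big(\tfrac{\beta N}2\sum_{a,b}g_{ab}\,m(\sigma^a)\cdot m(\sigma^b)\Big).$$
Let $G=(\beta g)^{-1}$. For a standard normal variable $x$, put
$$f(q)=\mathbb E\log\cosh(\sqrt q\,x),\qquad \chi(q)=2f'(q)=\mathbb E\operatorname{sech}^2(\sqrt q\,x).$$
States with no macroscopic overlap are governed by the concave functional
$$\mathcal A(Q)=\sum_af(Q_{aa})-\tfrac12\operatorname{tr}(GQ),\qquad Q\succeq0 .$$
Write $D(Q)=\operatorname{diag}(\chi(Q_{aa}))$. At a maximizer $Q_*$, the matrix $S=G-D(Q_*)$ satisfies $S\succeq0$ and $SQ_*=0$. We call $(\beta,g)$ **regular** if $Q_*$ is unique and its range equals $\ker S$.

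For each $\beta$, Lebesgue-almost every $g$ is regular. Indeed, almost every linear perturbation of a proper convex function has at most one minimizer, and zero lies in the relative interior of the subdifferential there [18]. For $-\mathcal A$ on the positive semidefinite cone, this is the stated rank condition.

The single network $g=1$ is regular for $\beta\ne1$. The model of [2] with $L=3$ and $0<\lambda<\frac12$ is regular for $\beta(1+\lambda)\ne1$:

- If $\beta(1+\lambda)<1$, then $Q_*=0$ and $S\succ0$.
- If $\beta(1+\lambda)>1$, let $q$ solve $\chi(q)=1/(\beta(1+\lambda))$. Then $Q_*=\frac32q\,(I-\frac13\mathbf 1\mathbf 1^\top)$, and $S$ is a positive multiple of $\mathbf 1\mathbf 1^\top$. Strict concavity of $f$ fixes the diagonal of any maximizer. A symmetric $3\times3$ matrix annihilating $\mathbf 1$ is determined by its diagonal, so $Q_*$ is unique.

## 4 Disentangling spurious states

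**Theorem 1 (recall).** For every $r>0$ there is $C$ with the following property. For all large $N$ and all $K$, there are an assembly with at most $N^C$ layers, one of them an output, and a time $T\le N^C$. Both depend only on $N,K,r$.

Take any dataset with Schur gap at least $N^{-r}$, any $h\in\{\pm1\}^N\cup\{0\}$ and any initial configuration. With probability at least $1-1/N$, there is a pair $(s,\mu)\in\{\pm1\}\times\{1,\dots,K\}$ maximizing $s\,\xi^\mu\cdot h$ such that the output equals $s\xi^\mu$ throughout sweeps $T$ to $NT$.

By Lemma A, the hypothesis holds w.h.p. with $r=2$ for $K\le c\sqrt N$ patterns whose entries are i.i.d. with any fixed mean in $(-1,1)$.

**Theorem 2 (disentanglement).** There are $c,C>0$ with the following property. For $K\le c\sqrt N$ and odd $n\le K$, there are an assembly with at most $N^C$ layers, $n$ of them outputs, and a time $T\le N^C$. Both depend only on $N,K,n$.

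For Rademacher patterns, the following holds w.h.p., simultaneously for all $\mathcal S$ of size $n$ and all initial configurations. On input $h^{\mathcal S}$, with probability at least $1-1/N$, the outputs equal the patterns $(\xi^\mu)_{\mu\in\mathcal S}$, in some order, throughout sweeps $T$ to $NT$.

**Theorem 3 (traps).** Fix $L$ and a regular pair $(\beta,g)$ with $g$ symmetric and positive definite, and let $h=0$. There are $c,C>0$ such that, for Rademacher patterns with
$$CN^{1/3}\log^{2/3}N\le K\le N/\log^3N,$$
the following holds w.h.p. From some initial configuration, with probability at least $1-e^{-cK}$,
$$\max_{a,\mu}|m_\mu(\sigma^a)|\le C\gamma^{1/4}\quad\text{throughout the first }e^{cK}\text{ sweeps}.$$

Theorem 3 is proved in App. D. The other two follow from a stability analysis and an estimate on the dynamics.

### 4.1 Stability analysis

A **target** is a desired value $w_*$ of the leaders. There are two settings.

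- *Recall.* Take $n=1$, $H=2N$ and $\varrho=N^{-r}$. The targets are the vectors $se_\mu$ maximizing $s\,m_\mu(h)$.
- *Disentanglement.* Take $H=10/\bar m_n$ and $\varrho=N^{-2}$, and assume the conclusions of Lemma A. The targets are the orderings of $(e_\mu)_{\mu\in\mathcal S}$.

Put $\operatorname{dist}(W,w_*)=\sum_\ell\|w^\ell-w_*^\ell\|_1$. Call $W$ **nearly stable** if $\|\nabla F(W)\|\le1/\kappa$ and $\nabla^2F(W)\succeq-I/\kappa$.

**Proposition 4.** Fix $r'>0$ and let $\kappa$ be a sufficiently large power of $N$. In either setting:

(i) for every nearly stable $W$ there is a target $w_*$ with $\operatorname{dist}(W,w_*)\le N^{-r'}$ and $F(W)\le\mathcal H_0(w_*)+N^{-r'}$;

(ii) for every $W$ and every target $w_*$,
$$F(W)\ge\mathcal H_0(w_*)+\tfrac\varrho4\operatorname{dist}(W,w_*)-\operatorname{dist}(W,w_*)^2-N^{-r'}.$$

### 4.2 Convergence of the neural dynamics

**Proposition 5.** Let $\kappa$ be a sufficiently large power of $N$, and then let $1/\varepsilon$ be a sufficiently large power of $N$. Put $T=\varepsilon^{-3/4}$. Each step moves $W$ by at most $\sqrt\varepsilon$. From any initial configuration, with probability at least $1-1/(2N)$:

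- $W$ is nearly stable at some time $t_0$ within the first $T/2$ sweeps;
- $F(W_t)\le F(W_{t_0})+1/\kappa$ from $t_0$ until sweep $NT$.

*Proof of Theorems 1 and 2.* Choose $r'$ and $\kappa$ so that $N^{-r'}$ and $1/\kappa$ are at most $\varrho^2/400$. At time $t_0$, Proposition 4(i) supplies a target $w_*$. From then on, $F\le\mathcal H_0(w_*)+\varrho^2/200$.

By Proposition 4(ii), a distance in $[\varrho/16,\varrho/8]$ would require $F\ge\mathcal H_0(w_*)+\varrho^2/128-\varrho^2/400$, which is larger. The steps are too small to jump over this interval. Hence the distance stays below $1/16$.

If $w_*^\ell=se_\mu$, then $s\xi_i^\mu(\xi_i\cdot w^\ell)\ge15/16$ at every site. The field on output $\ell$ is $N\xi_i\cdot w^\ell$, so each update is wrong with probability at most $e^{-N}$. All output neurons are updated within $N$ sweeps, except with probability $N^2e^{-N}$. A union bound over polynomially many steps finishes the proof. ∎

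## 5 Conclusions

Between loads $CN^{1/3}\log^{2/3}N$ and $c\sqrt N$, the same Hebbian matrix supports two opposite behaviours. A single network, or a regular positive definite assembly of fixed size, can remain away from every memory for $e^{cK}$ sweeps. A large non-reciprocal assembly reaches an exact memory from every state in polynomial time, and it can disentangle mixtures of any odd size.

The results have limits. Our couplings are finely tuned, the polynomial exponents are large, and Theorem 2 needs the size of the mixture. Theorem 3 concerns worst-case initial states in zero field. It does not cover the ordered phase of the homogeneous model with $L\ge4$, which is not regular. We also do not determine whether growing size and non-reciprocity are both necessary.

Finally, an assembly of polynomial size can be simulated in polynomial time. Improving the exponent $1/2$ for cue-free recall would therefore improve on the algorithmic range of [11]. For the related problem of independent component analysis, there is low-degree evidence of a barrier at this exponent [19].

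## A Random datasets

**Lemma A.** Let the entries of $\xi$ be i.i.d. with a fixed mean in $(-1,1)$. There is $c>0$ such that, for $K\le c\sqrt N$, the Schur gap is w.h.p. at least $N^{-2}$. If the mean is zero, then w.h.p. also
$$\|\hat C-I\|_{\rm op}\le\frac1{50\sqrt K},\qquad\Big\|\frac{10}{\bar m_{|\mathcal S|}}m(h^{\mathcal S})-10\cdot\mathbf 1_{\mathcal S}\Big\|_\infty\le\frac1{10}\quad\text{for all }\mathcal S\text{ of odd size}. \tag{A.1}$$

*Proof.* We use the small-ball method [20]; compare [10]. Let $p=t+\xi_1^\top O\xi_1$. Expanding in centered variables gives $\operatorname{Var}p\ge c'\|O\|^2$ and $|\mathbb Ep-t|\le K\|O\|$. Hence $\mathbb Ep^2\ge c''(t^2+\|O\|^2)/K^2$.

Hypercontractivity gives $\mathbb Ep^4\le C(\mathbb Ep^2)^2$. By Paley–Zygmund, the event $\{p^2\ge\mathbb Ep^2/2\}$ has probability bounded below by a constant. These events form a class of VC dimension $O(K^2)$. W.h.p., their empirical frequencies are therefore all within $CK/\sqrt N+o(1)$ of their probabilities. For small $c$, the gap is at least a constant times $K^{-2}$.

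For zero mean, the standard covariance bound gives $\|\hat C-I\|_{\rm op}\le C\sqrt{(K+\log N)/N}$. Hoeffding's inequality and a union bound over $\mathcal S$ and $\mu$ give the same bound for $\|m(h^{\mathcal S})-\bar m_{|\mathcal S|}\mathbf 1_{\mathcal S}\|_\infty$. Since $\bar m_n\ge1/(2\sqrt K)$, (A.1) follows. ∎

## B Calculations for the stability analysis

We prove Proposition 4. Fix a module and omit its index. Put
$$X=WW^\top,\qquad\Lambda=\frac\kappa N\sum_i(\xi_i^\top X\xi_i-1)\,\xi_i\xi_i^\top,\qquad p=-\nabla_w\mathcal H_0=\hat C\Big(3w-2\sum_{\ell'}w^{\ell'}\Big)+Hm(h).$$
Because the patterns are binary, **all diagonal entries of $\Lambda$ are equal**. Call their common value $a$.

For a variation $\dot W$ of this module, write $\dot w=\dot We_0$ and $\dot X=\dot WW^\top+W\dot W^\top$. Then
$$\nabla F=\Lambda W-pe_0^\top,\qquad\nabla^2F[\dot W]=\langle\Lambda\dot W,\dot W\rangle+\frac\kappa{2N}\sum_i(\xi_i^\top\dot X\xi_i)^2-\dot w\cdot\hat C\dot w. \tag{B.1}$$

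For the full order parameter, let $v=\sum_\ell\langle\hat C,X^\ell\rangle\ge\varrho\|W\|^2/2$. Jensen's inequality gives
$$\langle W,\nabla F\rangle\ge\kappa(v^2/n-v)-N^C(1+\|W\|^2).$$
So there is $R=N^{O(1)}$, independent of $\kappa\ge1$, such that
$$\langle W,\nabla F\rangle\ge\|W\|\quad\text{whenever }\|W\|\ge R. \tag{B.2}$$

Now let $W$ be nearly stable, so that $\|W\|\le R$. Fix a small negative power $\iota$ of $N$. Below, $\approx$ means equality up to $N^C/\kappa$, where $C$ may depend on $\iota$ but not on $\kappa$.

**Step 1: $X$ is almost diagonal.** There are $K+1$ auxiliary columns in $\mathbb R^K$, so $W\omega=0$ for some unit vector $\omega\perp e_0$. Taking $\dot W=z\omega^\top$ in (B.1), for arbitrary $z$, gives $\Lambda\succeq-I/\kappa$. In particular $|\Lambda_{\mu\nu}|\le a+1/\kappa$.

Next, $\kappa P+a=\langle\Lambda,X\rangle\approx p\cdot w$. Hence $a$, and with it $\Lambda$, is bounded by a power of $N$ independent of $\kappa$. Let $D$ be the diagonal part of $X$. By (2.2),
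$$\kappa P=a(\operatorname{tr}X-1)+\langle\Lambda,X-D\rangle\le N^C\sqrt P .$$
Thus $\sqrt P\le N^C/\kappa$, and
$$X\approx D,\qquad\operatorname{tr}D\approx1,\qquad\kappa P\approx0,\qquad a\approx p\cdot w .$$

**Step 2: first-order conditions.** We have $\Lambda W\approx pe_0^\top$. Multiplying on the right by $W^\top$ and taking the diagonal gives the first relation below. Symmetry of $W^\top\Lambda W$ gives the second. Multiplying the second by $W$ gives the third:
$$aD_\mu\approx p_\mu w_\mu,\qquad W^\top p\approx ae_0,\qquad Dp\approx aw. \tag{B.3}$$
Since $p\approx\Lambda w$, Cauchy–Schwarz for the form $\Lambda+I/\kappa$ also gives
$$\|p\|_\infty\le p\cdot w+N^C/\sqrt\kappa. \tag{B.4}$$

**Step 3: each leader is near a vertex.** Suppose first that $a\le\iota$. For a unit vector $\omega\perp e_0$, take $\dot W=W\omega e_0^\top-w\omega^\top$. Then $\dot X=0$ and
$$\nabla^2F[\dot W]\approx a-(W\omega)\cdot\hat C(W\omega).$$
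By (2.3), $\|X-ww^\top\|_{\rm op}\le3\iota/\varrho$. So all diagonal entries of $D$ except one, say $D_\mu$, are $O(\iota/\varrho)$, and $w_\mu^2=1+O(K\iota/\varrho)$.

Suppose next that $a>\iota$. Whenever $D_\mu\ge\iota$, (B.3) gives $|p_\mu|\approx a$ and $|w_\mu|\approx D_\mu$. Assume that two indices $\mu\ne\nu$ satisfy $D_\mu,D_\nu\ge\iota$. Set
$$\Delta=\frac{e_\mu e_\mu^\top}{D_\mu}-\frac{e_\nu e_\nu^\top}{D_\nu},\qquad\omega=\frac{W^\top\Delta p}a,\qquad\Omega=\omega e_0^\top-e_0\omega^\top,\qquad\dot W=\Delta W+W\Omega .$$
By (B.3),
$$\omega\cdot e_0\approx0,\qquad|\omega|^2\approx D_\mu^{-1}+D_\nu^{-1},\qquad\Lambda W\Omega\approx-p\omega^\top,\qquad\dot w\approx2\Delta w .$$
Expanding the first term of the Hessian gives
$$\langle\Lambda\dot W,\dot W\rangle\approx a(D_\mu^{-1}+D_\nu^{-1})-2a|\omega|^2+a|\omega|^2\approx0 .$$
The matrix $\dot X=\Delta X+X\Delta$ has zero trace and off-diagonal entries $O(N^C/\kappa)$. So the second term is also $\approx0$. Finally $|\dot w|^2\approx8$, so the third term is at most $-3\varrho$. This contradicts near stability. Hence only one index has $D_\mu\ge\iota$.

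In both cases, using $w_\nu^2\le D_\nu$, we obtain $\|w-se_\mu\|_1\le N^{C'}\sqrt\iota$ for some sign $s$, with $C'$ independent of $\iota$. Choose $\iota$ small and then $\kappa$ large. Replace every leader by its nearby vertex, and from now on evaluate $p$ at these vertices. By (B.4), each module satisfies
$$\|p\|_\infty\le sp_\mu+0.01. \tag{B.5}$$

**Step 4: the vertices form a target.** In the recall setting, $p=s\hat Ce_\mu+2Nm(h)$. Then (B.5) gives $\|m(h)\|_\infty-sm_\mu(h)<2/N$. The integers $Nm_\nu(h)$ all have the same parity, so this difference is zero.

In the disentanglement setting, let $k\in\mathbb Z^K$ be the sum of the $n$ vertices, and put $M=\|k\|_\infty$. Since $|k|\le\sqrt{nM}$, (A.1) gives
$$\big|p_\nu-(3s\mathbf 1_{\nu=\mu}-2k_\nu+10\cdot\mathbf 1_{\nu\in\mathcal S})\big|\le0.16+0.04M .$$
Suppose $k\ne\mathbf 1_{\mathcal S}$. Since $\|k\|_1\le n$, some $\nu\in\mathcal S$ has $k_\nu\le0$.

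- If $M\ge2$, choose a module with $sk_\mu=M$. If $\mu=\nu$, then $s=-1$ and $sp_\mu<-7$. Otherwise $sp_\mu\le13-1.88M$, while $p_\nu\ge10-0.12M$. Both cases contradict (B.5).
- If $M\le1$, some module has $s=-1$ or $\mu\notin\mathcal S$, since otherwise $k=\mathbf 1_{\mathcal S}$. For that module, $sp_\mu\le5.2$ and $p_\nu\ge6.8$. This also contradicts (B.5).

Thus $k=\mathbf 1_{\mathcal S}$, and the vertices form a target. Together with $\kappa P\approx0$, this proves (i).

**Step 5: growth around a target.** At any target, (2.3) or the estimate in Step 4 gives
$$p_*:=sp_\mu\ge1,\qquad |p_\nu|\le p_*-\varrho/2\quad(\nu\ne\mu).$$
For arbitrary $W$, test $ww^\top\preceq X$ on sign vectors. This gives $\|w\|_1\le1+\delta$, where $\delta=(K+1)\sqrt{P/\varrho}$.

Write $w=s(1+x)e_\mu+w'$ with $w'_\mu=0$, and let $y=\|w'\|_1$. Then $x+y\le\delta$ and $|x|\le y+2\delta-(x+y)$. Therefore
$$-p\cdot(w-se_\mu)\ge-p_*(x+y)+\tfrac\varrho2y\ge\tfrac\varrho4(|x|+y)-2p_*\delta .$$
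Also $\kappa P/4-2p_*\delta\ge-N^C/\kappa$. The quadratic remainder of $\mathcal H_0$ is at most $\operatorname{dist}(W,w_*)^2$ in absolute value. Summing over modules proves (ii). ∎

## C Analysis of the neural dynamics

We prove Proposition 5. Let $\eta=1/(NL)$ and $E(W)=\Gamma F(W)+\|W\|^2/2$. The notation $O^*(x)$ means at most $N^Cx$ in size. All exponents $C$ in this appendix are independent of $\varepsilon$.

Call $W$ *good* if $\|\nabla E\|\le1$ and $\nabla^2E\succeq-I$. By (B.2), a good point has $\|W\|\le R$. It is therefore nearly stable when $\kappa$ is large.

**Drift and noise.** Write $W_{t+1}-W_t=\eta b_t+\zeta_{t+1}$, where the $\zeta_t$ are martingale differences. From (3.2),
$$\|W_{t+1}-W_t\|^2=O^*(\varepsilon^{-6}B^{-2})=O^*(\eta\varepsilon). \tag{C.1}$$
This gives the claimed step size. Moreover,
$$b_t=-W+\frac\Gamma N\sum_i\xi_i\,\phi(u_i,h_i)^\top+O^*(\varepsilon),$$
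$$\phi(u,h)=-\frac\kappa{\varepsilon^3}\sum_jc_j\,\psi(\varepsilon c_j\cdot u)+\sum_kAe_k\frac{\tanh(\varepsilon u_k)}\varepsilon+Hh\,e,$$
where
$$\psi(x)=\tanh x-\tfrac12\tanh2x=\frac{\tanh^3x}{1+\tanh^2x}.$$
The error in $b_t$ comes from the omitted self-interaction. Indeed, $|g_{aa}|=O^*(\varepsilon^5)$ and $|y_a|=O^*(\varepsilon^{-3})$.

On any ball of radius $O^*(1)$, and for every unit direction $U$,
$$b_t=-\nabla E(W_t)+O^*(\varepsilon),\qquad\mathbb E\big[\langle U,\zeta_{t+1}\rangle^2\mid\text{past}\big]\ge N^{-C}\eta\varepsilon. \tag{C.2}$$
The first statement follows from $\psi(x)=x^3+O(x^5)$. For the second, condition on the updated neuron, and keep only the layers in the first row of the table with $c_j=(2/3)^{1/4}e_k$. Their redrawn spins have variance at least $1/2$. By (2.3), they contribute at least $c\eta\varrho\,\varepsilon^{-6}/(BN)$.

By (C.1) and Doob's inequality, any martingale transform of $\zeta$ with coefficients $O^*(1)$ stays below $1/4$ for $NT$ sweeps, except with probability $O^*(\varepsilon^{1/4})$. We use this fact twice.

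**Confinement.** Put $x=\|u\|_\infty$ and $v=\tanh(\varepsilon x)/\varepsilon$. Every $c_j$ contributes a nonpositive term to $u\cdot\phi$. Keeping only the coordinate direction that attains $x$ gives
$$u\cdot\phi(u,h)\le x\big(-cv^3+N^C(1+v)\big).$$
The right side is negative unless $v=O^*(1)$, and in that case $x\le2v$. So $u\cdot\phi\le O^*(1)$ everywhere.

It follows that $\rho_t=(1+\|W_t\|^2)^{1/2}$ has conditional drift at most $\eta(-\rho_t/2+N^C)$. Its initial value is $O^*(\varepsilon^{-3})$. Iterate this inequality and sum the martingale term by parts. We get $\|W_t\|\le R_1=O^*(1)$ from sweep $N$ to sweep $NT$, except with probability $O^*(\varepsilon^{1/4})$.

From sweep $N$ onward, stop the process if it leaves the ball of radius $2R_1$. Taylor's formula gives
$$E(W_{t+1})-E(W_t)\le-\tfrac\eta2\|\nabla E(W_t)\|^2+\langle\nabla E(W_t),\zeta_{t+1}\rangle+O^*(\eta\varepsilon). \tag{C.3}$$
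Hence the *action* $\sum_t\eta\|\nabla E(W_t)\|^2$, summed up to sweep $NT$, has expectation $O^*(1)$.

**Escape.** Divide time into epochs of $N$ sweeps. Consider an epoch that starts at a point $W_0$ with $\|W_0\|\le R_1$ which is not good. We claim that the process moves a distance $\varepsilon^{1/3}$ from $W_0$ during the epoch with probability at least $N^{-C}$.

If $\|\nabla E(W_0)\|>1$, the claim follows from (C.2) and Chebyshev's inequality. Otherwise the Hessian has a unit eigenvector $U$ with eigenvalue $-\lambda<-1$. Put
$$z_t=\langle U,W_t-W_0\rangle-\langle U,\nabla E(W_0)\rangle/\lambda .$$
Until the process exits the ball of radius $\varepsilon^{1/3}$, we have $|z_t|\le2$ and
$$(1+\eta\lambda)^{-t}z_t=z_0+M_t+O^*(\varepsilon^{2/3}),\qquad M_t=\sum_{s\le t}(1+\eta\lambda)^{-s}\langle U,\zeta_s\rangle .$$
Let $M$ be this martingale stopped at the exit or at the end of the epoch. We may assume that the exit probability is at most $1/2$. Then (C.2) gives $\mathbb EM^2\ge N^{-C}\varepsilon$, while (C.1) and Azuma's inequality give $\mathbb EM^4=O^*(\varepsilon^2)$.

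By Paley–Zygmund, $|z_0+M|\ge N^{-C}\sqrt\varepsilon$ with probability at least $N^{-C}$. This dominates the error $O^*(\varepsilon^{2/3})$. At the end of the epoch $(1+\eta\lambda)^t\ge e^{N/2}$, so on this event an exit has occurred. The claim follows.

During an epoch, the partial sums of $\zeta$ exceed $\varepsilon^{1/3}/3$ in norm with probability only $O^*(\varepsilon^{1/3})$. Otherwise, an exit requires action at least $\varepsilon^{2/3}/(9N)$, by Cauchy–Schwarz. Each epoch of the kind considered therefore has expected action at least $N^{-C}\varepsilon^{2/3}$, and the expected number of such epochs is $O^*(\varepsilon^{-2/3})$.

By Markov's inequality, a good point is reached within $T/2$ sweeps, except with probability $O^*(\varepsilon^{1/12})$. After that time $t_0$, (C.3) and the martingale bound give $E(W_t)\le E(W_{t_0})+1$. Therefore
$$F(W_t)-F(W_{t_0})\le(1+R^2/2)/\Gamma\le1/\kappa .$$
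Taking $\varepsilon$ small completes the proof. ∎

## D Traps by an interpolation technique

We prove Theorem 3. Let $\mathcal K=\ker S$, let $\Pi$ be the orthogonal projection onto $\mathcal K$, and write $y^\parallel=\Pi y$, $y^\perp=y-\Pi y$. Set
$$\tau^2=c_0\sqrt\gamma,\qquad0<c_0\le1 .$$
Until $c_0$ is chosen in Step 4, constants depend only on $(\beta,g)$. Note that $\gamma\to0$ and $K\tau^2\to\infty$.

Introduce a Hubbard–Stratonovich field $Z\in\mathbb R^{K\times L}$, with columns $z^a$ and rows $Z_\mu$. Writing $\sigma_i=(\sigma_i^a)_a$, give $(\sigma,Z)$ the joint weight
$$\exp\Big(\sum_i\xi_i\cdot Z\sigma_i-\tfrac N2\operatorname{tr}(ZGZ^\top)\Big). \tag{D.1}$$
The $\sigma$-marginal is $\pi$. The $Z$-marginal is proportional to $e^\Psi$, where
$$\Psi(Z)=\sum_{i,a}\log\cosh(\xi_i\cdot z^a)-\tfrac N2\operatorname{tr}(ZGZ^\top).$$
Let $\mathcal Z(\cdot)$ denote the integral of $e^\Psi$ over a set. Define
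$$\mathcal Q=\{\max_\mu|Z_\mu|\le\tau\},\qquad\partial\mathcal Q=\{\tau/2<\max_\mu|Z_\mu|\le\tau\}.$$
Steps 1–4 prove that w.h.p.
$$\mathcal Z(\partial\mathcal Q)\le e^{-cK}\mathcal Z(\mathcal Q). \tag{D.2}$$

**Lemma D.** Let $\xi$ have independent entries, with each column either Rademacher or standard Gaussian, and fix $R$. With probability at least $1-e^{-K}$, we have $\|\xi\|_{\rm op}\le2\sqrt N$, and the quantities
$$\frac1N\sum_i\log\cosh(\xi_i\cdot z)-f(|z|^2),\qquad\frac1N\sum_i\operatorname{sech}^2(\xi_i\cdot z)-\chi(|z|^2),$$
$$\frac1N\sum_i\xi_i\tanh(\xi_i\cdot z)-\chi(|z|^2)\,z$$
all have norm $O(\sqrt\gamma)$. This holds uniformly over $|z|\le R$ with $|z_\mu|\le\gamma^{1/4}$ at the Rademacher indices.

*Proof.* The operator norm bound is standard. Test the third expression against unit vectors. Each expression is then an empirical process indexed by a bounded subset of $\mathbb R^{2K}$, whose summands have increments of sub-exponential norm at most $C$ times the distance. Bernstein's inequality and chaining [21] bound its deviation from its mean by $C(\sqrt\gamma+\gamma)$, with the stated probability.

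For the first two means, Lindeberg replacement costs $C\sum z_\mu^4=O(\sqrt\gamma)$, where the sum is over Rademacher indices. For the third, use Gaussian integration by parts and, for a Rademacher variable $s$, the trapezoid estimate
$$|\mathbb E\,s\varphi(s)-\mathbb E\varphi'(s)|\le\tfrac13\sup_{[-1,1]}|\varphi'''|. \tag{D.3}$$
The error at a Rademacher index is $O(|z_\mu|^3)$, so its total norm is $O(\sqrt\gamma)$. ∎

On the event of the lemma, bounded $Z\in\mathcal Q$ satisfy, with $Q=Z^\top Z$,
$$\Psi=N\mathcal A(Q)+O(N\sqrt\gamma),\qquad\nabla\Psi=-NZ\big(G-D(Q)\big)+O(N\sqrt\gamma). \tag{D.4}$$

**Step 1: localization.** We show that, outside a subset of $\mathcal Q$ of relative weight $e^{-K}$,
$$\text{(a) }\|Q-Q_*\|\le C\gamma^{1/4},\qquad\text{(b) }\max_\mu|Z_\mu^\perp|\le C\sqrt\gamma,\qquad\text{(c) }\Pi(G-D(Q))\Pi\preceq C\sqrt\gamma\,I .$$

(a) Since $f''<0$, bounded $Q\succeq0$ satisfy
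$$\mathcal A(Q_*)-\mathcal A(Q)\ge\tfrac12\operatorname{tr}(SQ)+c\sum_a(Q_{aa}-Q_{*aa})^2 .$$
A symmetric matrix supported on $\mathcal K$ is determined by its diagonal. Otherwise $Q_*$ could be perturbed to another maximizer, contradicting regularity. So a deficit $O(\sqrt\gamma)$ in $\mathcal A$ implies (a).

Choose $Z_0$ with $Z_0^\top Z_0=Q_*$ and rows of size $O(K^{-1/2})$. Integrating over the ball of radius $1/N$ around $Z_0$ gives
$$\log\mathcal Z(\mathcal Q)\ge N\mathcal A(Q_*)-CN\sqrt\gamma,$$
because $K\log N\le N\sqrt\gamma$. Here $\mathcal A(Q_*)\ge0$. For a large constant $R$, the region $\|Z\|>R$ has weight at most $e^{-N}$, and the region $\|Z\|\le R$ has volume at most $C^K$. Now (D.4) gives (a), outside a set of relative weight $e^{-2K}$.

(b) Suppose (a) holds and a row $y$ has $|y^\perp|>C\sqrt\gamma$. Along $y-ty^\perp$ for $0\le t\le\frac12$, (D.4) gives
$$\frac{d\Psi}{dt}\ge N\big(c|y^\perp|^2-C'\sqrt\gamma\,|y^\perp|\big).$$
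For large $C$, halving $y^\perp$ thus increases $\Psi$ by at least $3K$. This linear map sends $\mathcal Q$ into itself and has determinant at least $2^{-L}$. Change variables and sum over the rows.

(c) Suppose (a) holds and $\Pi(G-D(Q))\Pi$ has a unit eigenvector $e\in\mathcal K$ with eigenvalue $x>C\sqrt\gamma$. Then
$$e^\top(G-D(Q))Qe=x\,e^\top Qe+e^\top\big(D(Q_*)-D(Q)\big)(I-\Pi)Qe\ge cx-C'\sqrt\gamma .$$
Replace $e$ by the nearest point of a fixed $1/N$-net of the unit sphere of $\mathcal K$. By (D.4), the map $Z\mapsto Z(I-\sqrt\gamma\,ee^\top)$ increases $\Psi$ by at least $4K$ when $C$ is large. It sends $\mathcal Q$ into itself and has determinant at least $e^{-K}$. Change variables and sum over the net.

**Step 2: isolating a block of patterns.** Let $Z\in\partial\mathcal Q$ satisfy (a)–(c), and let $y=Z_\mu$ be a row with $|y|>\tau/2$. By (b), $|y^\parallel|\ge\tau/3$. If $\mathcal K=\{0\}$, no such $Z$ exists and (D.2) follows.

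Otherwise put $b=\lfloor K\tau^2/(2R^2)\rfloor$. Among the other rows, fix at least $K/(2b)$ disjoint groups of size $b-1$. One group has total squared norm at most $\tau^2$. Let $Y\in\mathbb R^{b\times L}$ consist of $y$ followed by that group, and write $Z=(Y,V)$.

Rows $2,\dots,L+2$ of $Y$ are linearly dependent. Hence $|Y^\top u|\le1/N$ for some unit vector $u$ supported on those rows and taken from a fixed net of size $N^C$.

These points $Z$ are therefore covered by $N^C$ deterministic product sets $A\times\mathcal V$, where
$$A=\Big\{Y:\ \max_\nu|Y_\nu|\le\tau,\ \ \|Y\|^2\le2\tau^2,\ \ |y^\parallel|\ge\tfrac\tau3,\ \ |y^\perp|\le C\sqrt\gamma,\ \ |Y^\top u|\le\tfrac1N\Big\}.$$
The set $\mathcal V$ consists of those $V$ with rows of norm at most $\tau$ for which $V^\top V$ satisfies (a) and (c), with larger constants. Also define
$$B=\{\|Y\|\le3\tau\},\qquad B'=B\cap\{\max_\nu|Y_\nu|\le\tau\}.$$
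Since $\tau^2\le\sqrt\gamma$, (a) and (c) hold throughout $B\times\mathcal V$ after enlarging the constants again.

Write $\mathcal Z[A]=\mathcal Z(A\times\mathcal V)$, and similarly for other sets. We have $A\subseteq B'$ and $\mathcal Z[B']\le\mathcal Z(\mathcal Q)$. We will bound the fractional moment
$$\mathbb E\big(\mathcal Z[A]/\mathcal Z[B']\big)^\theta,\qquad\theta=C_1\sqrt\gamma,$$
where $C_1$ is a large constant.

**Step 3: a Gaussian block.** Replace the $b$ patterns of the block by standard Gaussian ones. The idea is to stretch the row $y$. If the fractional moment were not small, stretching would make it exceed one, which is impossible.

Let $\langle\cdot\rangle_B$ be the average under (D.1) restricted to $B\times\mathcal V$. Under $\mathbb E\langle\cdot\rangle_B$, the law of $Y$ is invariant under rotations of $\mathbb R^b$. For a small constant $\delta$, concentration on the sphere gives
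$$\mathbb E\big\langle\mathbf 1\{\max_\nu|Y_\nu|>\delta\tau\}\big\rangle_B\le2bL\,e^{-b\delta^2/(18L)} .$$
Call the disorder *typical* if Lemma D holds and the Gibbs probability in this display is at most $\delta$. The probability $p_0$ of atypical disorder is at most $N^Ce^{-cK\tau^2}$. For typical disorder,
$$\mathcal Z[B']\ge\mathcal Z[B]/2,\qquad\langle|Y_1|\rangle_B\le4\delta\tau .$$

For $0\le\alpha\le\pi/4$, define a linear map $Y\mapsto Y_\alpha$. It changes only the components $y=Y^\top e_1$ and $v=Y^\top u$, by
$$(y,v)\longmapsto\Big(\frac{y^\parallel}{\cos\alpha}+y^\perp\cos\alpha-v\sin\alpha,\ \ y^\perp\sin\alpha+v\cos\alpha\Big).$$
This map preserves volume and sends $A$ to a set $A_\alpha\subseteq B$. For $Y,Y'\in A$,
$$\partial_\alpha(Y_\alpha^\top Y'_\alpha)=2k\,y^\parallel y'^{\parallel\top}+O(1/N),\qquad k=\frac{\sin\alpha}{\cos^3\alpha}. \tag{D.5}$$

Let $\Phi_\alpha=(\mathcal Z[A_\alpha]/\mathcal Z[B])^\theta\le1$ and $w(\alpha)=\mathbb E\Phi_\alpha$. Let $\langle\cdot\rangle$ be the average on $A_\alpha\times\mathcal V$, parametrized by $Y\in A$. Gaussian integration by parts gives $w'=\theta\,\mathbb E[\Phi_\alpha(I_1-\theta I_2)]$, where
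$$I_1=\sum_i\Big(\langle\dot Y_\alpha\sigma_i\cdot Y_\alpha\sigma_i\rangle-(1-\theta)\langle\dot Y_\alpha\sigma_i\rangle\cdot\langle Y_\alpha\sigma_i\rangle\Big)-N\big\langle\operatorname{tr}(\dot Y_\alpha GY_\alpha^\top)\big\rangle,$$
$$I_2=\sum_i\langle\dot Y_\alpha\sigma_i\rangle\cdot\langle Y\sigma_i\rangle_B .$$
By (D.5), symmetrizing the product of two averages,
$$I_1=k\Big(\sum_i\big(\langle(y^\parallel\cdot\sigma_i)^2\rangle-(1-\theta)\langle y^\parallel\cdot\sigma_i\rangle^2\big)-N\langle y^\parallel\cdot Gy^\parallel\rangle\Big)+O(1).$$

Given $Z$, the spins are independent with means $t_i^a=\tanh(\xi_i\cdot z^a)$. For typical disorder, Jensen's inequality, Lemma D and (c) give
$$I_1\ge k\Big\langle\theta\sum_i(y^\parallel\cdot t_i)^2-CN\sqrt\gamma\,|y^\parallel|^2\Big\rangle-C .$$
Lemma D also gives
$$\frac1N\sum_i\xi_i\,(y^\parallel\cdot t_i)=ZD(Q)y^\parallel+O(\sqrt\gamma\,|y^\parallel|).$$
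This vector has norm at least $c|y^\parallel|$, by (a) and because $Q_*$ and $\Pi D(Q_*)\Pi$ are positive definite on $\mathcal K$. Since $\|\xi\|_{\rm op}\le2\sqrt N$, it follows that $\sum_i(y^\parallel\cdot t_i)^2\ge cN|y^\parallel|^2$. For large $C_1$ we conclude that
$$I_1\ge ck\theta N\tau^2-C .$$

Up to an error $O(\sqrt\gamma)$, the matrix $\dot Y_\alpha$ is supported on its first row, which has norm at most $k\tau$. So, for typical disorder,
$$|I_2|\le CN(k\delta\tau^2+\sqrt\gamma\,\tau).$$
For any disorder, $I_1$ and $I_2$ are $O(N)$. Choosing $\delta$ small gives
$$w'\ge(\lambda_1k-\lambda_0)\,w-CNp_0,$$
where
$$\lambda_1=c\theta^2N\tau^2\ge cK\tau^2,\qquad\lambda_0=C\theta^2N\sqrt\gamma\,\tau+C=o(K\tau^2).$$
Integrate over $[0,\pi/4]$, using $\int k=\frac12$ and $w(\pi/4)\le1$. This yields
$$w(0)\le e^{\lambda_0}\big(e^{-\lambda_1/2}+CNp_0\big).$$
Thus, with a Gaussian block,
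$$\mathbb E\big(\mathcal Z[A]/\mathcal Z[B']\big)^\theta\le2w(0)+p_0\le N^Ce^{-c_1K\tau^2}, \tag{D.6}$$
where $c_1>0$ does not depend on $c_0$.

**Step 4: back to binary patterns.** Let $\Phi=(\mathcal Z[A]/\mathcal Z[B'])^\theta$. Interpolate the block entries as $\sqrt t\,\xi_i^\nu+\sqrt{1-t}\,x_i^\nu$, with independent standard Gaussian $x_i^\nu$.

The derivatives of $\log\mathcal Z[\cdot]$ in one entry are cumulants of $Y_\nu\cdot\sigma_i$. Since $\theta\le1$,
$$|\partial_{i\nu}^4\Phi|\le C\theta\,\Phi\,\big(\langle|Y_\nu|^4\rangle_A+\langle|Y_\nu|^4\rangle_{B'}\big).$$
Shifting one entry by at most 2 changes the right side by a bounded factor. Also $\sum_\nu|Y_\nu|^4\le9\tau^4$ on $B'$. Gaussian integration by parts and (D.3) therefore give
$$\Big|\frac d{dt}\mathbb E\Phi\Big|\le C\theta N\tau^4\,\mathbb E\Phi=CC_1c_0K\tau^2\,\mathbb E\Phi .$$

Choose $c_0$ so that $CC_1c_0\le c_1/2$. By (D.6), binary patterns satisfy $\mathbb E\Phi\le N^Ce^{-c_1K\tau^2/2}$. Markov's inequality gives
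$$\mathcal Z[A]/\mathcal Z[B']\le e^{-c_1K\tau^2/(4\theta)}=e^{-cK},$$
except with probability $N^Ce^{-c_1K\tau^2/4}$.

Now $K\tau^2=c_0K^{3/2}N^{-1/2}$. The lower bound on $K$ makes this an arbitrarily large multiple of $\log N$. A union bound over the sets of Step 2, together with Step 1, proves (D.2).

**Step 5: the bottleneck for the neurons.** Fix patterns satisfying (D.2), and let $\mathbf P$ be the probability measure given by (D.1). Given $\sigma$, the rows $Z_\mu$ are independent Gaussians with covariance $\beta g/N$ and means $\bar Z_\mu=\beta g\,(m_\mu(\sigma^a))_a$. Let
$$\mathcal T=\{\sigma:\max_\mu|\bar Z_\mu|\le3\tau/4\},$$
and let $\partial\mathcal T$ be the set of states in $\mathcal T$ that are one flip from its complement. Given $\sigma$, all rows lie within $\tau/8$ of their means with probability $1-o(1)$. Hence $\pi(\partial\mathcal T)\le2\mathbf P(Z\in\partial\mathcal Q)$.

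Next take $\sigma\notin\mathcal T$ and an index with $|\bar Z_\mu|>3\tau/4$. The segment from any point of the ball of radius $\tau/2$ to $\bar Z_\mu$ crosses the sphere of radius $3\tau/4$. The Gaussian density increases along this segment. Within distance $N^{-3}$ of the crossing, it changes by at most a factor 2. Since the rows are independent, this gives
$$\mathbf P(Z\in\mathcal Q,\ \sigma\notin\mathcal T)\le N^C\,\mathbf P(Z\in\partial\mathcal Q).$$
By (D.2), $\pi(\mathcal T)\ge\mathbf P(Z\in\mathcal Q)/2$. Therefore $\pi(\partial\mathcal T)/\pi(\mathcal T)\le4e^{-cK}$.

Start the dynamics from $\pi(\cdot\mid\mathcal T)$. By stationarity of $\pi$, it leaves $\mathcal T$ within $t$ steps with probability at most $4te^{-cK}$. Take $t$ to be $e^{cK/2}$ sweeps. Some initial configuration does at least as well as this average, and on $\mathcal T$ all overlaps are $O(\gamma^{1/4})$. Decreasing $c$ proves Theorem 3. ∎
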